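\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newcommand{\N}{\mathbb{N}}\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathrm{B}}\newcommand{\BC}{\mathrm{BC}}
\newcommand{\ee}{\mathrm{e}}\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Extreme expectations of Bernoulli convolutions]
{Adding a constant to a polynomial proves Mattner's theorem
on extreme expectations of Bernoulli convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mattner (2022) showed that, among the convolutions of $n$ Bernoulli laws
sharing their first $r$ moments, the expectation of any function is maximised
by one with at most $r$ distinct success probabilities other than $0$ and $1$.
We give a short and self-contained proof, by applying a root perturbation
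from Riener (2012) directly to the generating function. It needs no Lagrange
multipliers, no formulas for Bernoulli cumulants, no Newton identities,
and no extreme points.

The same argument proves the version for symmetric multiaffine functions
on a cube with the first $r$ power sums given.
\end{abstract}
\maketitle

\section{Introduction and result}

Let $I$ be a finite set and $p\in[0,1]^I$. The \emph{Bernoulli convolution}
$\BC_p$ is the convolution of the laws
$\B_{p_i}\coloneqq(1-p_i)\delta_0+p_i\delta_1$ with $i\in I$.
Such laws describe sums of independent indicators, and also many combinatorial
counts, see Pitman (1997). Often a few moments of $\BC_p$ are available
while $p$ is not, and one asks how large an expectation
$\BC_p\,g\coloneqq\sum_k g(k)\,\BC_p(\{k\})$ can then be.
This note gives a simpler proof of the reduction of this problem due to
Mattner (2022, Theorems 1.1 and 1.2), restated here under the same numbers.

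We write $\B_{m,q}$ for the binomial law with $m$ trials and success
probability $q$. If $P$ is a finitely supported law on $\R$ with characteristic
function $\varphi$, then its $\ell$th cumulant is
$\kappa_\ell(P)\coloneqq\ii^{-\ell}(\log\varphi)^{(\ell)}(0)$.
Prescribing the first $r$ cumulants, or the first $r$ moments, thus amounts to
prescribing the first $r$ derivatives of $\varphi$ at zero.

\begin{Thm}[Mattner]\label{Thm:BC}
Let $n,r\in\N_0$, let $I$ have $n$ elements, and let
$g:\{0,\ldots,n\}\to\R$. Suppose that $c\in\R^r$ is such that
\[
 D\coloneqq\{p\in[0,1]^I:\kappa_\ell(\BC_p)=c_\ell\text{ for }1\le\ell\le r\}
\]
is nonempty. Then $p\mapsto\BC_p\,g$ has a maximiser $p$ on $D$ whose
coordinates take $r'\le r$ distinct values in $\mathopen]0,1\mathclose[$.
If these values are $q_1,\ldots,q_{r'}$, with multiplicities
$n_1,\ldots,n_{r'}$, and if $n_0$ coordinates equal $1$, then
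\begin{equation}\label{Eq:binomials}
 \BC_p=\delta_{n_0}\ast\B_{n_1,q_1}\ast\cdots\ast\B_{n_{r'},q_{r'}}\,.
\end{equation}
\end{Thm}

Minima are covered by changing the sign of $g$. The case $r=1$ is due to
Hoeffding (1956, Corollary 2.1), and for tail probabilities to
Chebyshev (1846); see Kleiner (2026) for a recent application.

For the second theorem we put $S_\ell(x)\coloneqq\sum_{i\in I}x_i^\ell$,
and call a function \emph{multiaffine} if it is affine in each variable
when the others are held fixed.

\begin{Thm}[Mattner]\label{Thm:sym}
Let $I$ be finite, $a,b\in\R$, $r\in\N_0$, and let $f:[a,b]^I\to\R$ be
symmetric and multiaffine. Suppose that $c\in\R^r$ is such that
\[
 D\coloneqq\{x\in[a,b]^I:S_\ell(x)=c_\ell\text{ for }1\le\ell\le r\}
\]
is nonempty. Then $f$ has a maximiser on $D$ whose coordinates take at most
$r$ distinct values in $\mathopen]a,b\mathclose[$.
\end{Thm}

The only earlier proof of Theorem~\ref{Thm:BC} for general $r$ that we know of
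is the original one. It rests on five lemmas. These treat the constrained
extrema of $S_{r+1}$ by Lagrange multipliers, describe the cumulants of
Bernoulli laws and of their convolutions, pass between cumulants, power sums
and elementary symmetric functions, and characterise the symmetric multiaffine
functions. Our proof of Theorem~\ref{Thm:BC} needs none of the five.
We do keep Mattner's plan of choosing among the maximisers by a second
maximisation and then varying $r+1$ coordinates.

The variation we use is also known: a real polynomial with only simple real
zeros keeps this property when a small real constant is added.
Riener (2012, Corollary 3.2(4) and Proposition 3.3) based his proof of
Timofte's degree principle on this fact, and Kova\v{c}ec, Kuhlmann and Riener
(2012, Lemma 1) applied it to local extrema of linear combinations of
elementary symmetric functions. Lemma~\ref{Lem:shift} below is their
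construction, written for the reversed polynomial. Diakonikolas, Kane and
Stewart (2015, Appendix B) similarly obtained two Bernoulli convolutions with
matching moments from a Chebyshev polynomial.

Closest to our argument are those of Riener and Schabert (2022, Theorem 2.8
and Corollary 2.10), for real-rooted polynomials under arbitrary linear
constraints, and of Br\"and\'en (2026, proof of Theorem 3.1(iii)), for zeros in
a compact interval under two such constraints. Their method could be adapted to
give Theorem~\ref{Thm:BC}, once the problem is translated into one about
polynomials. It selects an extreme point, by convex hulls or by a strictly
convex norm, and solves a linear system to find a direction in which to perturb.
For moment constraints, both steps can be avoided.

What this note adds is the observation that the objective, the constraints and
a suitable second objective can all be read off directly from the one polynomial
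\begin{equation}\label{Eq:G}
 G_x(t)\coloneqq\prod_{i\in I}(1+x_it)\eqqcolon\sum_{k\ge0}E_k(x)\,t^k
 \qquad\text{for }x\in\R^I.
\end{equation}
Under the explicit variation~\eqref{Eq:shift} of $G_p$, the first $r$ cumulants
stay fixed, the expectation is affine in $\eps$, and the coefficient $E_{r+1}$
changes by exactly $\eps$. The next section gives all details and uses none
of the results cited above.

\section{Proofs}

\begin{Lem}\label{Lem:shift}
Let $I$ be finite, $r\in\N_0$, and let the coordinates of $x\in[a,b]^I$ take
more than $r$ distinct values in $\mathopen]a,b\mathclose[$.
Then there is a real polynomial $H$ with $H(0)=1$ such that, for every real
$\eps$ sufficiently close to zero, some $y\in[a,b]^I$ satisfies
\begin{equation}\label{Eq:shift}
 G_y(t)=G_x(t)+\eps\,t^{r+1}H(t).
\end{equation}
\end{Lem}

\begin{proof}
Choose $J\subseteq I$ with $r+1$ elements such that the $x_j$ with $j\in J$
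are distinct and lie in $\mathopen]a,b\mathclose[$. Centre disjoint closed
subintervals of $[a,b]$, of positive length, at these points.
The polynomial $\prod_{j\in J}(x_j-s)$ in $s$ has opposite signs at the two ends
of each subinterval, and this remains true after adding a small $\eps$.
The new polynomial hence has a zero $y_j$ in each subinterval, and since
its degree and leading coefficient are unchanged,
\[
 \prod_{j\in J}(y_j-s)=\prod_{j\in J}(x_j-s)+\eps .
\]
Put $y_i\coloneqq x_i$ for $i\in I\setminus J$ and
$H(t)\coloneqq\prod_{i\in I\setminus J}(1+x_it)$.
Substituting $s=-1/t$ and multiplying by $t^{r+1}H(t)$ gives~\eqref{Eq:shift}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:BC}]
Generating functions multiply under convolution, and that of $\B_{p_i}$
takes the value $1+p_it$ at $1+t$. Hence
\begin{equation}\label{Eq:pgf}
 G_p(t)=\sum_{k=0}^n\BC_p(\{k\})\,(1+t)^k\qquad\text{for }p\in[0,1]^I.
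\end{equation}
So $\BC_p$ has the characteristic function $u\mapsto G_p(\ee^{\ii u}-1)$,
and $\BC_p\,g=L(G_p)$, where $L$ is the linear functional on $\R[t]$ sending
$(1+t)^k$ to $g(k)$ for $k\le n$, and to $0$ for $k>n$.

The cumulants and $\BC_p\,g$ are continuous in $p$, so the maximisers on $D$
form a nonempty compact set. Let $p$ be one of them with the largest
$E_{r+1}(p)$, and suppose that its coordinates take more than $r$ distinct
values in $\mathopen]0,1\mathclose[$. For $\eps$ close to zero, take
$y\in[0,1]^I$ from Lemma~\ref{Lem:shift} with $x=p$.
The characteristic functions of $\BC_y$ and $\BC_p$ differ by
$\eps(\ee^{\ii u}-1)^{r+1}H(\ee^{\ii u}-1)$, and so have the same first $r$
derivatives at zero. Thus $y\in D$. Applying $L$ to~\eqref{Eq:shift}, and
comparing the coefficients of $t^{r+1}$ there, we get
\[
 \BC_y\,g=\BC_p\,g+\eps\,L(t^{r+1}H),
 \qquad E_{r+1}(y)=E_{r+1}(p)+\eps .
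\]
As $\eps$ may have either sign, the first equation forces $L(t^{r+1}H)=0$,
so $y$ is a maximiser too. For $\eps>0$, the second equation then contradicts
the choice of $p$.

Therefore $r'\le r$, and~\eqref{Eq:binomials} follows by collecting equal
factors, with $\B_0=\delta_0$ and $\B_1=\delta_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:sym}]
Only the case $a<b$ needs a proof. Interpolating between $a$ and $b$ in one
variable after another writes $f(x)$ as a linear combination of the monomials
$\prod_{j\in J}x_j$ with $J\subseteq I$. Averaging this expression over all
permutations of the variables turns it into a linear combination of the $E_k(x)$.
So, by~\eqref{Eq:G}, we have $f(x)=L(G_x)$ for some linear functional $L$
on $\R[t]$.

By compactness, we can choose among the maximisers of $f$ on $D$ an $x$
with the largest $E_{r+1}(x)$. Suppose that its coordinates take more than $r$
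distinct values in $\mathopen]a,b\mathclose[$, and take $y$ from
Lemma~\ref{Lem:shift}. As $t\to0$, we have
\[
 \sum_{\ell\ge1}\frac{(-1)^{\ell-1}}{\ell}\big(S_\ell(y)-S_\ell(x)\big)\,t^\ell
 =\log\frac{G_y(t)}{G_x(t)}=O(t^{r+1}),
\]
and hence $y\in D$. Now $f(y)=f(x)+\eps\,L(t^{r+1}H)$ and
$E_{r+1}(y)=E_{r+1}(x)+\eps$ yield the same contradiction as before.
\end{proof}

\section*{References}
{\footnotesize
\noindent Where an arXiv identifier is given, the statement numbers quoted
above refer to the arXiv version.

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item \textsc{Br\"and\'en, P.} (2026). Linear operators preserving polynomials
with all zeros in an interval. arXiv:2612.33080.

\item \textsc{Chebyshev [Tchebichef], P.} (1846). D\'emonstration
\'el\'ementaire d'une proposition g\'en\'erale de la th\'eorie des
probabilit\'es. \emph{J. Reine Angew. Math.} \textbf{33}, 259--267.

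\item \textsc{Diakonikolas, I., Kane, D.M.} and \textsc{Stewart, A.} (2015).
Optimal learning via the Fourier transform for sums of independent integer
random variables. arXiv:1505.00662.

\item \textsc{Hoeffding, W.} (1956). On the distribution of the number of
successes in independent trials. \emph{Ann. Math. Statist.} \textbf{27},
713--721.

\item \textsc{Kleiner, I.} (2026). Why distance two is exceptional for
Poisson--binomial point probabilities. arXiv:2610.10664.

\item \textsc{Kova\v{c}ec, A., Kuhlmann, S.} and \textsc{Riener, C.} (2012).
A note on extrema of linear combinations of elementary symmetric functions.
\emph{Linear Multilinear Algebra} \textbf{60}, 219--224. arXiv:1103.0430.

\item \textsc{Mattner, L.} (2022). Extreme expectations of Bernoulli
convolutions given their first few moments are attained at shifted convolutions
of as few binomials. arXiv:2204.06040.

\item \textsc{Pitman, J.} (1997). Probabilistic bounds on the coefficients of
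polynomials with only real zeros. \emph{J. Combin. Theory Ser. A} \textbf{77},
279--303.

\item \textsc{Riener, C.} (2012). On the degree and half-degree principle for
symmetric polynomials. \emph{J. Pure Appl. Algebra} \textbf{216}, 850--856.
arXiv:1001.4464.

\item \textsc{Riener, C.} and \textsc{Schabert, R.} (2022). Linear slices of
hyperbolic polynomials and positivity of symmetric polynomial functions.
arXiv:2203.08727, version of March 2023.
\end{list}
}
\end{document}
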